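\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\ov{\bar{v}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Two-level value functions without calmness]{Two-level value functions without calmness: a characterization of Lipschitz stable lower-level costs}
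\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49J52, 49K40, 52A41, 90C25, 90C31}
\keywords{optimistic and pessimistic bilevel programming, two-level value functions, Lipschitzian stability, supermodularity, generalized Hessians, optimality conditions}

\begin{abstract}
Dempe, Mordukhovich, and Zemkoho proved that the two-level value functions of a nonsmooth bilevel program are Lipschitz continuous under calmness and coderivative qualification conditions. We determine the lower-level costs that need no such conditions when the leader acts through right-hand sides. Let the follower minimize $\theta(Ay+b(x))-\la c,y\ra$, where $\theta$ is proper, lower semicontinuous, and convex. We prove that the solution set is Lipschitz continuous in $b$, for every matrix $A$ and uniformly in $c$, \emph{if and only if} $\theta$ is supermodular along each cone of a finite hyperplane arrangement. Equivalently, the Hessians of all the Moreau envelopes of $\theta$ lie in one polyhedral cone of positive semidefinite matrices. This extends the Walkup--Wets characterization of polyhedra from sets to functions. The resulting class is closed under sums, conjugation, and partial minimization whenever the result is proper. Any other proper lower semicontinuous cost, combined with a suitable separable convex term, gives a program whose optimistic and pessimistic value functions are both non-Lipschitzian. For costs in the class we derive pointbased necessary optimality conditions for both versions of the bilevel program. They assume locally Lipschitzian data, bounded lower-level solution sets, and the existence of lower-level multipliers (locally bounded ones in the pessimistic case), but no calmness, growth, or uniqueness.
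\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In a {\em bilevel program} a leader chooses $x$ from a closed set $X\subset\R^n$, and a follower answers with a point of
\begin{equation*}
S(x):=\argmin_{y\in\R^m}f(x,y).
\end{equation*}
Lower-level constraints are expressed by letting $f$ take the value $\infty$, and $S(x):=\emptyset$ if $f(x,\cdot)\equiv\infty$. Given the leader's cost $F$, the {\em optimistic} problem $(P_o)$ and the {\em pessimistic} problem $(P_p)$ consist in minimizing over $X$ the respective {\em two-level value functions}
\begin{equation}\label{2level}
\ph_o(x):=\inf\big\{F(x,y)\,\big|\;y\in S(x)\big\},\qquad\ph_p(x):=\sup\big\{F(x,y)\,\big|\;y\in S(x)\big\}.
\end{equation}
Dempe, Mordukhovich, and Zemkoho treat both problems by one scheme: show that the functions \eqref{2level} are Lipschitz continuous, estimate their subgradients, and apply Fermat's rule. They did so for smooth data in \cite{DMZ12,DMZ14} and for nonsmooth data in \cite{DMZ19}. The main theorems of \cite{DMZ19} rest on the calmness of the value function constraint and on a coderivative qualification condition for $S$.

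This calmness assumption already fails for $f(x,y)=(y-x)^2$. Yet it cannot simply be deleted, even if $f$ is jointly convex. When the follower minimizes $\sqrt{x^2+y^2}-y$ over $y\in[0,1]$, we have $S(0)=[0,1]$ and $S(x)=\{1\}$ for $x\ne0$. For $F(x,y)=x^2-y$ and $X=[-1,1]$ the function $\ph_p$ is then discontinuous and $(P_p)$ has no solution. On the other hand, a linear follower whose right-hand side is set by the leader has a Lipschitzian solution map with no assumption at all. So we ask: {\em which lower-level costs behave like the linear ones?}

We answer this question for followers of the form
\begin{equation}\label{model}
S(x)=\Sigma_{A,c}\big(b(x)\big),\qquad\Sigma_{A,c}(b):=\argmin_{y\in\R^m}\big\{\theta(Ay+b)-\la c,y\ra\big\},
\end{equation}
where $A$ is an $N\times m$ matrix and $\theta$ belongs to the set $\Gamma(\R^N)$ of proper, lower semicontinuous (l.s.c.), and convex functions. Every fully convex lower-level problem of \cite{DMZ19} has this form, with $Ay+b(x)=(x,y)$.

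Given a finite set $\cA\subset\R^N$, call two vectors $p,q$ {\em conformal} if $\la a,p\ra\la a,q\ra\ge0$ for all $a\in\cA$. Let $\cC(\cA)$ be the set of $\theta\in\Gamma(\R^N)$ such that
\begin{equation}\label{csm}
\theta(z+p)+\theta(z+q)\le\theta(z)+\theta(z+p+q)\quad\mbox{for all }z\mbox{ and all conformal }p,q.
\end{equation}
We say that $\theta$ is {\em conewise supermodular}, and write $\theta\in\cC$, if $\theta\in\cC(\cA)$ for some finite $\cA$.

Our main result, Theorem~\ref{main}, states that $\Sigma_{A,c}$ is Lipschitz continuous on its domain, for every $A$ and uniformly in $c$, {\em if and only if} $\theta\in\cC$. The same condition characterizes the corresponding property of $\ph_o$ and of $\ph_p$. For a function of class $C^2$ it means that
\begin{equation*}
\nabla^2\theta(z)=\sum_{l=1}^s\mu_l(z)\,g_lg_l^\top\quad\mbox{with }\;\mu_l(z)\ge0
\end{equation*}
for finitely many fixed vectors $g_l$. Thus Lipschitzian stability of this kind always comes from polyhedrality, although the polyhedron lies in the space of Hessians. Theorem~\ref{largest} gives a version in which neither convexity nor uniformity in $c$ is assumed. The class $\cC$ contains all separable convex functions, all convex piecewise linear-quadratic functions, smooth functions with uniformly conditioned Hessians, and the log-exponential function. It has a calculus free of qualification conditions.

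The closest earlier result is the theorem of Walkup and Wets \cite{WW}: a closed convex set is a polyhedron if and only if all its families of parallel sections are Lipschitzian. It settles our question for indicator functions. Sufficient conditions are known for linear programs \cite{CGST,MS} and convex quadratic programs \cite{KT}, and separable convex costs are the subject of the ripple and proximity theorems of \cite{GV,HS}. Inequalities of type \eqref{csm} were used in \cite{MSW,LOW} to construct finite test sets in integer programming. Our proof that \eqref{csm} is sufficient is the exchange argument of \cite{CGST,HS}, and we claim no novelty for that technique. The new part is necessity. Its matrix core, Proposition~\ref{matrix}, is a converse to the theorem of Dikin, Stewart, and Todd \cite{Dikin,Stewart,Todd} on weighted projections, in the form given by Forsgren and Sporre \cite{FS}. We are not aware of an earlier statement of either converse.

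In the bilevel literature after \cite{DMZ19}, Lipschitzian behavior of a multivalued $S$ has been obtained from constant rank type conditions \cite{MM}, from the Polyak--\L ojasiewicz inequality \cite{CXZ}, and from a uniform residual error bound \cite{YJY}. The last two assumptions force quadratic growth, while a cost in $\cC$ may be arbitrarily flat and may have a dense set of kinks. How irregular the two-level value functions of general convex followers can be is shown in \cite{BLPV}.

The last section of \cite{DMZ19} proposes to join the two-level value function approach with that of Henrion and Surowiec \cite{HSu} by means of the generalized Hessian. We carry this out for $\theta\in\cC$ without any calmness condition. The usual adjoint inclusion is false in this generality, and it becomes true after adding one term built from the set $\cA$.

Section~\ref{prelim} collects the tools we need. Section~\ref{suff} proves the Lipschitz continuity of \eqref{2level} for $\theta\in\cC$, and Section~\ref{nec} proves the converse. Optimality conditions for $(P_o)$ and $(P_p)$ are derived in Sections~\ref{opt} and~\ref{pes}, and Section~\ref{concl} discusses the scope of the results.

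\section{Preliminaries from Convex and Variational Analysis}\label{prelim}

The facts in this section can be found in \cite{M06,RW}. A multifunction $\Sigma$ is {\em Lipschitz continuous on its domain with modulus} $\kappa$ if
\begin{equation*}
\Sigma(b')\subset\Sigma(b)+\kappa\|b-b'\|\mathbb{B}\quad\mbox{for all }\;b,b'\in\dom\Sigma,
\end{equation*}
where $\mathbb{B}$ is the closed Euclidean unit ball. For an extended-real-valued function $\ph$, Lipschitz continuity on a set means that $\ph(b)\le\ph(b')+\kappa\|b-b'\|$ there. A function $\theta(z)=\sum_i\theta_i(z_i)$ with $\theta_i\in\Gamma(\R)$ is called {\em separable convex}, and $\delta_P$ is the indicator function of a set $P$.

We write $N_\Omega$ and $\partial$ for the limiting normal cone and subdifferential, and we use their robustness together with the sum and chain rules for locally Lipschitzian data. If $\psi$ is locally Lipschitzian, then $\partial\psi(\ox)\subset-\co\partial(-\psi)(\ox)$. The {\em generalized Hessian} of $\theta$ at $(z,v)\in\gph\partial\theta$ is
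\begin{equation*}
\partial^2\theta(z|v)(u):=\big\{\xi\,\big|\;(\xi,-u)\in N_{\gph\partial\theta}(z,v)\big\},\qquad u\in\R^N.
\end{equation*}
For a separable function it is the product of the sets $\partial^2\theta_i(z_i|v_i)(u_i)$.

Let $\theta\in\Gamma(\R^N)$ and $\ve>0$. The {\em Moreau envelope}
\begin{equation*}
e_\ve\theta(\zeta):=\min_z\Big\{\theta(z)+\frac1{2\ve}\|z-\zeta\|^2\Big\}
\end{equation*}
is convex, has a $1/\ve$-Lipschitzian gradient, and increases to $\theta$ pointwise as $\ve\downarrow0$. The formulas
\begin{equation}\label{minty}
v(\zeta):=\nabla e_\ve\theta(\zeta),\qquad z(\zeta):=\zeta-\ve v(\zeta)
\end{equation}
define a bi-Lipschitzian map $\zeta\mapsto(z(\zeta),v(\zeta))$ of $\R^N$ onto $\gph\partial\theta$, with inverse $(z,v)\mapsto z+\ve v$. For the conjugate function $\theta^*$ we have
\begin{equation}\label{moreau}
\nabla e_{1/\ve}\theta^*(\zeta/\ve)=z(\zeta).
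\end{equation}
By a {\em Hessian of} $e_\ve\theta$ we mean the derivative $H$ of $v(\cdot)$ at a point where it exists. It is symmetric and satisfies $0\preceq H\preceq\ve^{-1}\Id$.

Let $\bar\partial^2e_1\theta(\zeta)$ be Clarke's generalized Jacobian of $\nabla e_1\theta$, that is, the convex hull of the limits of Hessians at points tending to $\zeta$. Then
\begin{equation}\label{clarke}
\xi\in\partial^2\theta(z|v)(u)\;\Longrightarrow\;\xi=H(u+\xi)\;\mbox{ for some }\;H\in\bar\partial^2e_1\theta(z+v).
\end{equation}
Indeed, the change of variables $(z,v)\mapsto(z+v,v)$ turns $(\xi,-u)$ into the normal $(\xi,-u-\xi)$ to $\gph\nabla e_1\theta$, and the coderivative of a Lipschitzian map is contained in the transpose of its generalized Jacobian \cite[Theorem~9.62]{RW}. Since $u=(\Id-H)(u+\xi)$ in \eqref{clarke}, we also get $\la\xi,u\ra\ge0$.

\section{Sensitivity Analysis for Conewise Supermodular Costs}\label{suff}

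This section shows that \eqref{csm} is sufficient for the Lipschitz continuity of $S$, $\ph_o$, and $\ph_p$. We begin with elementary properties of the class. Two vectors are conformal exactly when they lie in a common {\em cell}
\begin{equation*}
\big\{u\,\big|\;\sigma_a\la a,u\ra\ge0\mbox{ for all }a\in\cA\big\},\qquad\sigma\in\{-1,1\}^{\cA}.
\end{equation*}
Let $\cK(\cA)$ be the set of symmetric matrices $H$ with $\la p,Hq\ra\ge0$ for all conformal $p,q$. It suffices to check this on the finitely many generators of the cells, so $\cK(\cA)$ is a {\em polyhedral} cone. It contains $aa^\top$ for $a\in\cA$, and the choice $p=q$ shows that its elements are positive semidefinite.

\begin{prop}[\bf elementary rules]\label{rules} The following assertions hold:
\begin{itemize}
\item[\bf(i)] The class $\cC$ contains all affine and all separable convex functions. It is closed under sums and affine substitutions whenever the result is proper.
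\item[\bf(ii)] If $h\colon\R^N\to\R$ has a locally Lipschitzian gradient and $\nabla^2h\in\cK(\cA)$ almost everywhere, then $h\in\cC(\cA)$.
\end{itemize}
\end{prop}
\begin{proof}
Affine functions satisfy \eqref{csm} with equality. For $N=1$ and $pq\ge0$, inequality \eqref{csm} follows from convexity. For a sum we take the union of the two finite sets, and for $\theta(Bz+\beta)$ we take $\{B^\top a\,|\;a\in\cA\}$. This proves (i). For a function $h$ of class $C^2$, assertion (ii) follows from
\begin{equation}\label{par}
h(z)+h(z+p+q)-h(z+p)-h(z+q)=\int_0^1\!\!\int_0^1\big\la p,\nabla^2h(z+sp+tq)q\big\ra\,ds\,dt.
\end{equation}
The general case follows by mollification, since $\cK(\cA)$ is closed and convex.
\end{proof}

\begin{prop}[\bf Lipschitz continuity of solution sets]\label{exchange} Let $g\in\cC(\cA')$ be a function of $(b,y)\in\R^N\times\R^m$, and put $\psi(b):=\inf_yg(b,y)$ and $\Sigma(b):=\argmin_yg(b,y)$.
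\begin{itemize}
\item[\bf(i)] If $\psi$ is finite at some point, then $\psi\in\Gamma(\R^N)$.
\item[\bf(ii)] If $\dom\Sigma\ne\emptyset$, then $\dom\Sigma=\dom\psi$, and $\Sigma$ is Lipschitz continuous on this set with a modulus $\kappa$ that depends only on $\cA'$.
\end{itemize}
In particular, for $\theta\in\cC(\cA)$ the mapping $\Sigma_{A,c}$ is Lipschitz continuous on its domain with a modulus that depends only on $\cA$ and $A$.
\end{prop}
\begin{proof}
We first find $\kappa$ such that every $u=(u_1,u_2)\in\R^N\times\R^m$ splits as
\begin{equation}\label{split}
u=p+q,\qquad p,q\mbox{ conformal},\quad q_1=0,\quad\|p\|\le\kappa\|u_1\|.
\end{equation}
The vector $u$ lies in the intersection of a cell with $O\times\R^m$ for some closed orthant $O\subset\R^N$. There are finitely many such cones, and we fix finitely many generators $r^l=(r^l_1,r^l_2)$ for each of them. Write $u=\sum_l\lambda_lr^l$ with $\lambda_l\ge0$. Let $q$ be the sum of the terms with $r_1^l=0$, and let $p$ be the sum of the others. All the vectors $r_1^l$ lie in $O$, so $\|u_1\|_1=\sum_l\lambda_l\|r_1^l\|_1$. Hence \eqref{split} holds if $\kappa\ge\sqrt N\|r^l\|/\|r_1^l\|_1$ for all the generators with $r_1^l\ne0$.

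Now let $\psi(b')$ be finite, and let $g(b',y')\le\psi(b')+\gamma$ with $\gamma\ge0$. Given $(b,y)\in\dom g$, split $(b-b',y-y')$ as in \eqref{split}. By \eqref{csm},
\begin{equation*}
g(b,y'+p_2)+g(b',y'+q_2)\le g(b',y')+g(b,y).
\end{equation*}
The second term on the left is at least $\psi(b')$, and so $g(b,y'+p_2)\le g(b,y)+\gamma$. Therefore
\begin{equation}\label{sandwich}
\psi(b)\le\min\big\{g(b,y)\,\big|\;\|y-y'\|\le\kappa\|b-b'\|\big\}\le\psi(b)+\gamma\quad\mbox{for all }\;b.
\end{equation}
The middle term is l.s.c.\ in $b$ and never equals $-\infty$. Since $\gamma>0$ can be arbitrarily small, we get (i). Taking $y'\in\Sigma(b')$ and $\gamma=0$ in \eqref{sandwich} gives (ii). The last statement is the case $g(b,y)=\theta(Ay+b)-\la c,y\ra$ with $\cA'=\{(a,A^\top a)\,|\;a\in\cA\}$.
\end{proof}

Our assumptions on the bilevel program are gathered as follows.
\begin{itemize}
\item[\bf(H)] The follower is given by \eqref{model} with $\theta\in\cC$, the mappings $F$ and $b$ are locally Lipschitzian, and $S(x_0)$ is nonempty and bounded for at least one $x_0$.
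\end{itemize}
Let $D:=\{x\,|\;b(x)\in\dom\theta+\rge A\}$ be the set where the lower-level problem is feasible.

\begin{thm}[\bf Lipschitz continuity of the two-level value functions]\label{lip} Under {\rm(H)} the mapping $S$ has nonempty compact values on $D$, and $S$, $\ph_o$, and $\ph_p$ are locally Lipschitzian relative to $D$. In particular, both $(P_o)$ and $(P_p)$ have optimal solutions if $X\subset D$ is nonempty and compact.
\end{thm}
\begin{proof}
Proposition~\ref{exchange} gives $\dom S=D$ and $S(x')\subset S(x)+\kappa\|b(x)-b(x')\|\mathbb{B}$ on $D$. Taking $x=x_0$ shows that $S$ maps bounded sets to bounded sets. Since $F$ and $b$ are Lipschitz continuous on bounded sets, the assertions follow.
\end{proof}

\section{Characterization of Lipschitzian Stability}\label{nec}

We now show that no larger class of costs has the property established in Section~\ref{suff}.

\begin{thm}[\bf characterization of Lipschitz stable costs]\label{main} For $\theta\in\Gamma(\R^N)$ the following assertions are equivalent:
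\begin{itemize}
\item[\bf(i)] $\theta$ is conewise supermodular.
\item[\bf(ii)] For every matrix $A$ with $N$ rows there is $\kappa$ such that, for every $c$, the mapping $\Sigma_{A,c}$ is Lipschitz continuous on its domain with modulus $\kappa$.
\item[\bf(iii)] For every matrix $A$ with $N$ rows there is $\kappa$ such that, for $b(x)=x$, every $c$, and every coordinate function $F(x,y)=y_i$, the function $\ph_p$ is Lipschitz continuous on $\dom S$ with modulus $\kappa$.
\item[\bf(iv)] There are vectors $g_1,\ldots,g_s$ such that every Hessian of every envelope $e_\ve\theta$, $\ve>0$, is a nonnegative combination of $g_1g_1^\top,\ldots,g_sg_s^\top$.
\item[\bf(v)] $\theta^*$ is conewise supermodular.
\end{itemize}
In {\rm(iii)} one may replace $\ph_p$ by $\ph_o$.
\end{thm}

The proof has three steps. We read the slopes of the solution map as ratios of determinants, transfer bounds on these ratios to the Moreau envelopes, and extract a finite arrangement by a compactness argument.

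If $H$ is a Hessian of $e_\ve\theta$, we call $(U,H)$ with $U:=\Id-\ve H$ a {\em tangent pair} of $\theta$. It is the derivative of the map $(z(\cdot),v(\cdot))$ from \eqref{minty}. Fix an ordered orthonormal basis $E=(e_1,\ldots,e_N)$, and write all vectors and matrices in this basis. For any pair $(U,H)$ of square matrices and any $I\subset\{1,\ldots,N\}$, let $M_I$ be the matrix whose $l$th row is the row $H_l$ if $l\in I$ and the row $U_l$ otherwise. Put $\Delta_I:=\det M_I$. For $i\in I$ and $j\notin I$, let $\Delta_I^{ij}$ be the determinant obtained when the $j$th row of $M_I$ is replaced by $U_i$. Expanding $U_i$ in the rows of $M_I$ shows that
\begin{equation}\label{cramer}
\Delta_I^{ij}/\Delta_I=(Uh)_i\quad\mbox{if }\;\Delta_I\ne0\;\mbox{ and }\;M_Ih=e_j.
\end{equation}
Define $\chi_E(\theta)\in[0,\infty]$ as the supremum of $|\Delta_I^{ij}/\Delta_I|$ over all tangent pairs of $\theta$, for all $\ve>0$, and over all $I,i,j$ with $\Delta_I\ne0$. An empty supremum is zero.

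\begin{lem}[\bf slopes of the solution map]\label{slope} Let $(U,H)$ be a tangent pair with $\Delta_I\ne0$, let $i\in I$ and $j\notin I$, and let $A$ have the columns $e_l$, $l\in I$. Then there are $c$, $\bar b$, and $\oy$ with $A^\top\bar b=0$ and $\Sigma_{A,c}(\bar b)=\{\oy\}$, as well as points $y^t\in\Sigma_{A,c}(\bar b+te_j)$ defined for small $|t|$, such that
\begin{equation*}
y^t\to\oy\quad\mbox{and}\quad y^t_i=\oy_i+t\,\Delta_I^{ij}/\Delta_I+o(t)\quad\mbox{as }\;t\to0.
\end{equation*}
\end{lem}
\begin{proof}
Let $\bar\zeta$ be the point at which the pair is computed, and let $(\oz,\ov)$ be its image under \eqref{minty}. Define $\Phi_l(\zeta):=v_l(\zeta)$ for $l\in I$ and $\Phi_l(\zeta):=z_l(\zeta)$ for $l\notin I$. The map $\Phi$ is continuous and has the invertible derivative $M_I$ at $\bar\zeta$. Put $c:=A^\top\ov$, $\oy:=A^\top\oz$, and $\bar b:=\oz-A\oy$. Since $\ov\in\partial\theta(\oz)$, we have $\oy\in\Sigma_{A,c}(\bar b)$.

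Suppose that $y\ne\oy$ is another solution, and let $z:=Ay+\bar b$. Then $\theta-\la\ov,\cdot\ra$ takes the same value at $z$ as at its minimizer $\oz$, so $\ov$ is a subgradient of $\theta$ along the whole segment $[\oz,z]$. Hence $\Phi$ is constant on the segment from $\bar\zeta$ to $z+\ve\ov$. This contradicts the invertibility of $M_I$.

Let $h:=M_I^{-1}e_j$. The continuous map
\begin{equation*}
\zeta\mapsto\zeta-M_I^{-1}\big(\Phi(\zeta)-\Phi(\bar\zeta)-te_j\big)=\bar\zeta+th+o(\|\zeta-\bar\zeta\|)
\end{equation*}
sends the ball of radius $2|t|\,\|h\|$ around $\bar\zeta$ into itself when $|t|$ is small. By Brouwer's theorem it has a fixed point $\zeta^t=\bar\zeta+th+o(t)$, and $\Phi(\zeta^t)=\Phi(\bar\zeta)+te_j$. For $y^t:=A^\top z(\zeta^t)$ this equality says that $A^\top v(\zeta^t)=c$ and $z(\zeta^t)=Ay^t+\bar b+te_j$. Thus $y^t\in\Sigma_{A,c}(\bar b+te_j)$, and the expansion follows from \eqref{cramer}.
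\end{proof}

Lemma~\ref{slope} says nothing when $\Delta_I=0$, which is typical for nonsmooth or degenerate costs. The next lemma shows that those cases need no separate information. Its bound does not depend on $\ve$.

\begin{lem}[\bf passage to the Moreau envelopes]\label{transfer} Let $\chi_E(\theta)<\infty$, and let $H$ be a Hessian of $e_\ve\theta$. If the principal submatrix $H_{II}$ is invertible and $j\notin I$, then all the entries of $H_{II}^{-1}H_{Ij}$ are at most $\chi_E(\theta)$ in absolute value.
\end{lem}
\begin{proof}
We claim that the tangent pair $(U,H)$ satisfies
\begin{equation}\label{minors}
\Delta_J\ge0\;\mbox{ for all }J,\qquad|\Delta_J^{ij}|\le\chi_E(\theta)\,\Delta_J\;\mbox{ for all }J,\;i\in J,\;j\notin J.
\end{equation}
If $M_Jh=0$, then for each $l$ one of the numbers $(Uh)_l$ and $(Hh)_l$ vanishes. Thus $\la Uh,Hh\ra=0$. As $HU=H-\ve H^2$ is positive semidefinite, we get $HUh=0$. For any symmetric matrix with $0\prec H\prec\ve^{-1}\Id$ this forces $h=0$. Hence $\Delta_J$ has no zero on this convex set of matrices. It is positive at $H=(2\ve)^{-1}\Id$, so it is nonnegative on the closure of the set.

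To finish the proof of \eqref{minors} we must show that $\Delta_J=0$ implies $\Delta_J^{ij}=0$. Take $h\ne0$ with $M_Jh=0$. If $Uh\ne0$, this vector is supported in $J$ and lies in $\ker H$, so the rows $H_l$, $l\in J$, are linearly dependent. If $Uh=0$, then $h$ is orthogonal to $U_i$ as well as to all the rows of $M_J$. In both cases $\Delta_J^{ij}=0$.

Now denote by $\widehat\Delta_I$ and $\widehat\Delta_I^{ij}$ the determinants of the pair $(\Id,H)=(U+\ve H,H)$. In $\widehat\Delta_I^{ij}$ the $j$th row $U_i+\ve H_i$ may be replaced by $U_i$, because the $i$th row is $H_i$. Multilinearity in the rows gives
\begin{equation*}
\widehat\Delta_I=\sum_{J\supset I}\ve^{|J\setminus I|}\Delta_J,\qquad\widehat\Delta_I^{ij}=\sum_{J\supset I,\;j\notin J}\ve^{|J\setminus I|}\Delta_J^{ij}.
\end{equation*}
Hence $|\widehat\Delta_I^{ij}|\le\chi_E(\theta)\widehat\Delta_I$ by \eqref{minors}. Finally, $\widehat\Delta_I=\det H_{II}$, and formula \eqref{cramer} for the pair $(\Id,H)$ reads $\widehat\Delta_I^{ij}/\widehat\Delta_I=-(H_{II}^{-1}H_{Ij})_i$.
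\end{proof}

In the following statement the numbers $\chi_E$ need not be bounded, even locally, as $E$ varies.

\begin{prop}[\bf bounded projections force polyhedrality]\label{matrix} Let $\mathcal H$ be a set of positive semidefinite $N\times N$ matrices. Suppose that for each ordered orthonormal basis $E$ there is a number $\chi_E\ge0$ that bounds in absolute value the entries of $H_{II}^{-1}H_{Ij}$, computed in this basis, whenever $H\in\mathcal H$, $H_{II}$ is invertible, and $j\notin I$. Then $\mathcal H\subset\cK(\cA)$ for some finite set $\cA$.
\end{prop}
\begin{proof}
{\em Step~1: one cone for each basis.} Fix $E$ and $H\in\mathcal H$. Perform symmetric Gaussian elimination in the order $1,\ldots,N$. A zero pivot comes with a zero row by semidefiniteness, and it is skipped. We obtain
\begin{equation*}
H=\sum_{i\in T}\pi_i\,r_ir_i^\top,\qquad\pi_i>0,\quad r_i=e_i+\sum_{j>i}\gamma_{ij}e_j,
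\end{equation*}
where $T$ is the set of indices with nonzero pivots. Fix $i\in T$, let $I:=\{l\in T\,|\;l\le i\}$, and let $R$ be the matrix with rows $r_l^\top$, $l\in I$. The vectors $r_l$ with $l>i$ vanish on $I$. So the rows of $H$ indexed by $I$ form the matrix $R_{II}^\top\,\mathrm{diag}(\pi_l)R$, where $R_{II}$ is unit upper triangular. Thus $H_{II}$ is invertible and $H_{II}^{-1}H_{Ij}=R_{II}^{-1}R_{Ij}$. For $j>i$ the last entry of this vector is $\gamma_{ij}$, whence $|\gamma_{ij}|\le\chi_E$.

Consider the polyhedral cone
\begin{equation}\label{cone}
C_E:=\Big\{p\in\R^N\,\Big|\;p_i\ge\chi_E\sum_{j>i}p_j\;\mbox{ for }\;i=1,\ldots,N\Big\}.
\end{equation}
Its elements have nonnegative coordinates, and therefore $\la r_i,p\ra\ge0$ for all $p\in C_E$ and $i\in T$. It follows that
\begin{equation}\label{acute}
\la p,Hq\ra\ge0\quad\mbox{for all }\;p,q\in C_E\;\mbox{ and }\;H\in\mathcal H.
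\end{equation}

{\em Step~2: finitely many cones \eqref{cone} cover $\R^N$, whatever the numbers $\chi_E\ge0$ are.} We use induction on $N$. For $N=1$ the two cones are the two half-lines. Let $N>1$ and fix a unit vector $e$. To each ordered orthonormal basis $E'$ of $e^\perp$ attach the number $\chi_{(e,E')}$. By the induction hypothesis, the cones of finitely many bases $E'_1,\ldots,E'_k$ cover $e^\perp$. Let $\chi$ be the largest of their numbers. Then every $p$ with
\begin{equation*}
\la p,e\ra>\chi\sqrt N\,\big\|p-\la p,e\ra e\big\|
\end{equation*}
belongs to one of the cones $C_{(e,E'_l)}$. These vectors form an open neighborhood of $e$. The compactness of the unit sphere completes the induction.

{\em Step~3: the arrangement.} Let $\cA$ consist of the normals $e_i-\chi_E\sum_{j>i}e_j$ of all the cones in a finite cover. Let $p,q$ be conformal. Their sum lies in some cone $C_E$ of the cover. For each normal $a$ of this cone, the numbers $\la a,p\ra$ and $\la a,q\ra$ have a nonnegative sum and a nonnegative product, so both are nonnegative. Thus $p,q\in C_E$, and \eqref{acute} gives $\mathcal H\subset\cK(\cA)$.
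\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
We show that all the assertions are equivalent to
\begin{equation}\label{chi}
\chi_E(\theta)<\infty\quad\mbox{for every ordered orthonormal basis }E.
\end{equation}
The implication (i)$\Rightarrow$(ii) is Proposition~\ref{exchange}, and (ii) clearly yields both versions of (iii).

Assume (iii), and apply it to the data of Lemma~\ref{slope}. We have $\ph_o(\bar b)=\ph_p(\bar b)=\oy_i$ and
\begin{equation*}
\ph_o(\bar b+te_j)\le y_i^t\le\ph_p(\bar b+te_j).
\end{equation*}
Since $t$ may have either sign, each version of (iii) gives $|\Delta_I^{ij}/\Delta_I|\le\kappa$. Here $\kappa$ depends only on $E$ and $I$, and so \eqref{chi} holds.

Assume \eqref{chi}. By Lemma~\ref{transfer} and Proposition~\ref{matrix}, the Hessians of all the envelopes lie in one cone $\cK(\cA)$. This cone is generated by finitely many positive semidefinite matrices, and each of them is a finite sum of matrices $gg^\top$. This proves (iv).

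Assume (iv), and put $\cA:=\{g_1,\ldots,g_s\}$. Proposition~\ref{rules}(ii) shows that $e_\ve\theta\in\cC(\cA)$ for all $\ve>0$. Letting $\ve\downarrow0$ in \eqref{csm} gives (i).

To include (v), it suffices to check that $\chi_E(\theta^*)=\chi_E(\theta)$. By \eqref{moreau}, the tangent pairs of $\theta^*$ are the pairs $(\ve H,\ve U)$, where $(U,H)$ is a tangent pair of $\theta$ with parameter $\ve$. The common factor does not affect the ratios. The matrix associated with $(H,U)$ and the complement of $I$ is again $M_I$. Let it be invertible, let $i\in I$ and $j\notin I$, and solve $M_Ih=e_j$ and $M_Ih'=e_i$. By \eqref{cramer}, the corresponding ratios for $\theta$ and $\theta^*$ are $(Uh)_i$ and $(Hh')_j$. The vector $Hh$ vanishes on $I$, the vector $Uh'$ vanishes outside $I$, and the symmetric matrices $U$ and $H$ commute. Hence
\begin{equation*}
(Uh)_i+(Hh')_j=\la Uh,Hh'\ra=\la Hh,Uh'\ra=0,
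\end{equation*}
and the two ratios have the same absolute value.
\end{proof}

The uniformity in $c$ can be exchanged for a separable term. Then instability appears in a single bilevel program, and convexity becomes a conclusion.

\begin{thm}[\bf dichotomy for lower semicontinuous costs]\label{largest} Let $\theta\colon\R^N\to(-\infty,\infty]$ be proper and l.s.c. Consider the followers
\begin{equation}\label{ext}
f(x,y)=\theta\big(Ay+b(x)\big)+\eta\big(A'y+b'(x)\big),
\end{equation}
where $\eta$ is separable convex, $A,A'$ are matrices, and $b,b'$ are affine.
\begin{itemize}
\item[\bf(i)] If $\theta\in\cC$, then $S$ is Lipschitz continuous on its domain for every follower \eqref{ext}.
\item[\bf(ii)] If $\theta\notin\cC$, there are a follower \eqref{ext} and a coordinate function $F(x,y)=y_i$ such that $S(x)$ is nonempty and compact whenever the lower level is feasible, while neither $\ph_o$ nor $\ph_p$ is Lipschitz continuous on $\dom S$. If $\dom\theta$ is compact, they can be chosen so that neither function is even locally Lipschitzian on $\dom S$.
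\end{itemize}
\end{thm}
\begin{proof}
Assertion (i) follows from Propositions~\ref{rules} and~\ref{exchange}.

To prove (ii), suppose first that $\theta$ is not convex. Then there are $z^0,z^1\in\dom\theta$, $\tau\in(0,1)$, and $\rho>0$ such that $h(y):=\theta(z^0+y(z^1-z^0))+\rho y^2$ satisfies $h(\tau)>(1-\tau)h(0)+\tau h(1)$. Let the follower minimize $\theta(z^0+y(z^1-z^0))+\rho(y-x)^2$ over $y\in[0,1]$. Then $S(x)$ is the nonempty compact set of minimizers of $h(y)-2\rho xy$ on $[0,1]$. It never contains $\tau$, and it tends to $\{0\}$ as $x\to-\infty$ and to $\{1\}$ as $x\to\infty$. So for $F=y$ both $\ph_o$ and $\ph_p$ are discontinuous.

Now let $\theta$ be convex. Then \eqref{chi} fails. Hence for some fixed $E,I,i,j$ there are tangent pairs whose ratios $|\Delta_I^{ij}/\Delta_I|$ tend to infinity. Let $A$ and $(c^k,\bar b^k,\oy^k)$ be the corresponding data from Lemma~\ref{slope}. List the coordinates of all the vectors $-c^k$ as $s_1,s_2,\ldots$, and choose $\omega_r>0$ with $\sum_r\omega_r=1$ and $\sum_r\omega_r|s_r|<\infty$. Let $\eta_0$ be the conjugate of the function $s\mapsto\sum_r\omega_r|s-s_r|$. Then $\dom\eta_0=[-1,1]$, and $\eta_0$ is affine with slope $s_r$ on the interval $\partial\eta_0^*(s_r)$, which has positive length. With $x=(b,b')$ define
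\begin{equation*}
f(x,y):=\theta(Ay+b)+\sum_{l\in I}\eta_0(y_l+b'_l).
\end{equation*}
The function $f(x,\cdot)$ is l.s.c.\ and has a bounded domain, so $S(x)$ is nonempty and compact whenever this domain is nonempty.

Choose $\beta^k$ so that each $\oy_l^k+\beta_l^k$ is interior to an interval where $\eta_0$ has the slope $-c_l^k$. For $b'=\beta^k$ and $y$ near $\oy^k$, the function $f$ differs from $\theta(Ay+b)-\la c^k,y\ra$ by a constant. By convexity, $S(\bar b^k,\beta^k)=\{\oy^k\}$, and for small $|t|$ the set $S(\bar b^k+te_j,\beta^k)$ contains the point $y^t$ of Lemma~\ref{slope}. Thus, for $F=y_i$, any Lipschitz modulus of $\ph_o$ or of $\ph_p$ near $(\bar b^k,\beta^k)$ is at least the $k$th ratio.

If $\dom\theta$ is compact, then $\oy^k$ and $\bar b^k$ are bounded, because $A\oy^k+\bar b^k\in\dom\theta$ and $A^\top\bar b^k=0$. Hence $\beta^k$ is bounded too. Moreover, $\dom S$ is closed, being the sum of a compact set and a subspace. Local Lipschitz continuity therefore fails at any cluster point of $(\bar b^k,\beta^k)$.
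\end{proof}

Consequently, among the classes of proper l.s.c.\ functions that contain $\Gamma(\R)$ and are closed under sums and affine substitutions, $\cC$ is the largest one whose solution maps are all Lipschitzian on their domains.

\begin{cor}[\bf calculus without qualification conditions]\label{calculus} The class $\cC$ is closed under sums, affine substitutions, conjugation, partial minimization, and infimal convolution, provided that the resulting function is finite at some point.
\end{cor}
\begin{proof}
The first three operations are covered by Proposition~\ref{rules} and Theorem~\ref{main}. If $g\in\cC$ and $\psi=\inf_yg(\cdot,y)$ is finite somewhere, then $\psi=\psi^{**}$ by Proposition~\ref{exchange}(i). Since $\psi^*=g^*(\cdot,0)\in\cC$, we get $\psi\in\cC$. An infimal convolution is a partial minimization of a sum.
\end{proof}

\begin{rem}[\bf examples and consequences]\label{examples} We list some members and nonmembers of $\cC$, and two by-products of the proof.

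{\bf(i)} Convex piecewise linear-quadratic functions belong to $\cC$. The ratios \eqref{cramer} depend only on the subspace $\{(Uh,Hh)\,|\;h\in\R^N\}$, which is a tangent cone to $\gph\partial\theta$. This graph is a finite union of polyhedra and has finitely many tangent cones, so \eqref{chi} holds.

{\bf(ii)} Let $h$ be of class $C^2$ near a nonempty polyhedron $P$, with positive definite Hessians of bounded condition number on $P$. Then $h+\delta_P\in\cC$. Indeed, Proposition~\ref{matrix} puts these Hessians in some $\cK(\cA)$. Once the normals of the inequalities defining $P$ are added to $\cA$, the parallelogram in \eqref{par} lies in $P$ whenever $z$ and $z+p+q$ do. The function $\log\sum_i\exp z_i$ also belongs to $\cC$, since its Hessians are nonnegative combinations of the matrices $(e_i-e_j)(e_i-e_j)^\top$.

{\bf(iii)} By \cite{WW}, the indicator function of a nonpolyhedral closed convex set violates Theorem~\ref{main}(ii). By conjugation, a norm belongs to $\cC$ only if it is polyhedral. This is the mechanism behind the example in the Introduction.

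{\bf(iv)} For $\theta\in\cC$ the lower-level problem in \eqref{model} has no duality gap when its value is finite, by Proposition~\ref{exchange}(i). For separable $\theta$ this is the duality theorem of monotropic programming \cite{R84}.

{\bf(v)} A set $\mathcal H$ of positive definite matrices satisfies $\sup_{H\in\mathcal H}\|(A^\top HA)^{-1}A^\top H\|<\infty$ for every $A$ of full column rank if and only if it lies in a finitely generated cone of positive semidefinite matrices. The ``if'' part is due to \cite{FS} and also follows by applying Proposition~\ref{exchange} to quadratic forms. The ``only if'' part is Proposition~\ref{matrix}.
\end{rem}

\section{Optimality Conditions in the Optimistic Case}\label{opt}

In this section and the next one we assume (H), and $\kappa$ denotes a Lipschitz modulus of $\Sigma_{A,c}$. For $x\in D$ the set of {\em lower-level multipliers}
\begin{equation*}
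\Lambda(x):=\big\{v\in\partial\theta\big(Ay+b(x)\big)\,\big|\;A^\top v=c\big\},\qquad y\in S(x),
\end{equation*}
does not depend on $y$. It equals $\partial\psi(b(x))$, where $\psi(b):=\inf_y\{\theta(Ay+b)-\la c,y\ra\}$.

Using Theorem~\ref{main}(iv), fix a finite set $\cA$ that spans $\R^N$ and is such that the Hessians of $e_1\theta$ lie in $\cK(\cA)$. Then all the sets $\bar\partial^2e_1\theta(\zeta)$ lie in $\cK(\cA)$ as well. If $\theta$ is separable, these matrices are diagonal, and we take the standard basis for $\cA$.

We call $\xi\in\R^N$ an {\em adjoint vector} at $(z,v)\in\gph\partial\theta$ if there are $w,d\in\rge A$, a matrix $H\in\bar\partial^2e_1\theta(z+v)$, and numbers $\nu_a\ge0$ such that
\begin{gather}
\xi=H(w+\xi)+\sum_{a\in\cA}\nu_a\la a,d\ra a,\qquad Hd=0,\label{adj1}\\
\xi\in\partial^2\theta(z|v)(w)\quad\mbox{if }\;d=0.\label{adj2}
\end{gather}
If $\theta$ is separable, we require in addition that for each $i=1,\ldots,N$
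\begin{equation}\label{adj3}
\begin{cases}
\xi_i\in\partial^2\theta_i(z_i|v_i)(w_i)&\mbox{if }\;d_i=0,\\
0\in\partial^2\theta_i(z_i|v_i)(d_i)\;\mbox{ and }\;\xi_id_i\ge0&\mbox{if }\;d_i\ne0.
\end{cases}
\end{equation}
The inclusion in \eqref{adj2} is the usual adjoint relation of M-stationarity; see \cite{HSu,MO}. The vector $d$ accounts for directions in which the follower's cost has no curvature.

Denote by $\Xi(z,v)$ the set of limits of sequences $\xi^k\in\partial^2\theta(z^k|v^k)(u^k)$ with $(z^k,v^k)\to(z,v)$ and $\mathrm{dist}(u^k,\rge A)\to0$. The vectors $u^k$ may be unbounded. A diagonal argument shows that $\Xi$ has a closed graph.

\begin{lem}[\bf pointbased description of limiting multipliers]\label{limit} Every $\xi\in\Xi(z,v)$ is an adjoint vector at $(z,v)$.
\end{lem}
\begin{proof}
Let $w^k$ be the projection of $u^k$ onto $L:=\rge A$. Passing to a subsequence, assume that $\la a,w^k\ra$ converges in $[-\infty,\infty]$ for each $a\in\cA$. Let $\cA_0$ be the set of those $a$ for which the limit is finite, and let $d^k$ be the projection of $w^k$ onto $L_0:=L\cap\cA_0^\perp$. The vectors of $\cA_0$ separate the points of $L\cap L_0^\perp$. Hence $w^k-d^k$, and with it $u^k-d^k$, converges to some $w\in L$. Moreover,
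\begin{equation}\label{signs}
\la a,d^k\ra=0\;\mbox{ for }a\in\cA_0,\qquad\la a,d^k\ra\to\pm\infty\;\mbox{ for }a\notin\cA_0.
\end{equation}
Discard finitely many terms so that the signs in \eqref{signs} do not depend on $k$, and put $d:=d^1$. If $d=0$, then $\cA_0=\cA$ and $L_0=\{0\}$. In this case $u^k\to w$, and \eqref{adj2} follows by robustness.

By \eqref{clarke} we have $\xi^k=H^k(u^k+\xi^k)$ with $H^k\in\bar\partial^2e_1\theta(z^k+v^k)$. We may assume that $H^k\to H\in\bar\partial^2e_1\theta(z+v)$. Then
\begin{equation}\label{Hd}
H^kd^k=\xi^k-H^k(u^k-d^k+\xi^k)\to\xi-H(w+\xi).
\end{equation}
Every $q$ conformal to $d$ is conformal to $d^k$, and so $\la q,H^kd^k\ra\ge0$. The limit in \eqref{Hd} inherits this property, and the Farkas lemma gives the first equality in \eqref{adj1}. Next, fix $t>0$. By \eqref{signs}, the vectors $d$ and $d^k-td$ are conformal for large $k$. Thus $t\la d,H^kd\ra\le\la d,H^kd^k\ra$, and in the limit $t\la d,Hd\ra\le\la d,\xi-H(w+\xi)\ra$. Since $t$ is arbitrary and $H\succeq0$, we get $Hd=0$.

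Finally, let $\theta$ be separable. Then $\xi_i^k\in\partial^2\theta_i(z_i^k|v_i^k)(u_i^k)$, and hence $\xi_i^ku_i^k\ge0$. If $d_i=0$, then $u_i^k\to w_i$, which gives the first line of \eqref{adj3}. Otherwise $u_i^k$ tends to infinity with the sign of $d_i$, so $\xi_id_i\ge0$. Multiplying the inclusion by $d_i/u_i^k>0$ and passing to the limit gives $0\in\partial^2\theta_i(z_i|v_i)(d_i)$.
\end{proof}

The Lipschitz continuity of $\Sigma_{A,c}$ now takes over the role that calmness plays in \cite{DMZ19}.

\begin{lem}[\bf multiplier rule on the graph of the solution map]\label{rule} Let $\Omega\subset\R^n$ be closed, and let all its points near $\ox\in\Omega$ belong to $D$. Let $G$ be Lipschitz continuous around $(\ox,\oy)$, with modulus $\ell$ in the variable $y$. Suppose that $(\ox,\oy)$ is a local minimizer of $G$ subject to $x\in\Omega$ and $y\in S(x)$, and put $\oz:=A\oy+b(\ox)$. Then for every $\ov\in\Lambda(\ox)$ there is $\xi\in\Xi(\oz,\ov)$ with $\|\xi\|\le\kappa\ell$ and
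\begin{equation*}
0\in\partial G(\ox,\oy)+\big[\partial\la\xi,b\ra(\ox)+N_\Omega(\ox)\big]\times\{A^\top\xi\}.
\end{equation*}
\end{lem}
\begin{proof}
If $(z,v)\in\gph\partial\theta$ and $A^\top v=c$, then $y\in\Sigma_{A,c}(z-Ay)$ for every $y$. Therefore
\begin{equation*}
\mathrm{dist}\big(y,S(x)\big)\le\kappa\|Ay+b(x)-z\|\quad\mbox{for all }\;x\in D.
\end{equation*}
Comparing $y$ with its projection onto $S(x)$, we see that $(\ox,\oy,\oz,\ov)$ is a local minimizer of
\begin{equation*}
G(x,y)+\kappa\ell\|Ay+b(x)-z\|\quad\mbox{subject to }\;x\in\Omega,\;\;(z,v)\in\gph\partial\theta,\;\;A^\top v=c.
\end{equation*}
Drop the last constraint, add $\frac k2\|A^\top v-c\|^2+\frac12\|(x,y,z,v)-(\ox,\oy,\oz,\ov)\|^2$ to the cost, and minimize over a small closed ball around $(\ox,\oy,\oz,\ov)$. Every cluster point of the minimizers $(x^k,y^k,z^k,v^k)$ satisfies $A^\top v=c$, and comparison of the values shows that it is the center of the ball. So the minimizers converge to the center and are interior for large $k$.

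Fermat's rule, with the sum and chain rules, provides $\tilde\xi^k$ such that $\|\tilde\xi^k\|\le\kappa\ell$ and
\begin{gather*}
(\ox-x^k,\oy-y^k)\in\partial G(x^k,y^k)+\big[\partial\la\tilde\xi^k,b\ra(x^k)+N_\Omega(x^k)\big]\times\{A^\top\tilde\xi^k\},\\
\tilde\xi^k+\oz-z^k\in\partial^2\theta(z^k|v^k)\big(kA(A^\top v^k-c)+v^k-\ov\big).
\end{gather*}
Let $\xi$ be a cluster point of $\tilde\xi^k$. The second inclusion shows that $\xi\in\Xi(\oz,\ov)$, and the first one passes to the limit by robustness.
\end{proof}

Let $S_o(x)$ and $S_p(x)$ be the sets of points of $S(x)$ at which the infimum and the supremum in \eqref{2level} are attained, respectively.

\begin{thm}[\bf necessary optimality conditions for the optimistic problem]\label{thm-opt} Assume {\rm(H)} and $X\subset D$. Let $\ox$ be a local optimal solution to $(P_o)$. Then for every $\oy\in S_o(\ox)$ and every $\ov\in\Lambda(\ox)$ there is an adjoint vector $\xi$ at $(A\oy+b(\ox),\ov)$ such that
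\begin{equation*}
0\in\partial F(\ox,\oy)+\big[\partial\la\xi,b\ra(\ox)+N_X(\ox)\big]\times\{A^\top\xi\}.
\end{equation*}
It can be chosen with $\|\xi\|\le\kappa\ell$, where $\ell$ is a Lipschitz modulus of $F$ in $y$ around $(\ox,\oy)$.
\end{thm}
\begin{proof}
For $x\in X$ near $\ox$ and $y\in S(x)$ we have $F(x,y)\ge\ph_o(x)\ge\ph_o(\ox)=F(\ox,\oy)$. Apply Lemma~\ref{rule} with $G=F$ and $\Omega=X$, and then Lemma~\ref{limit}.
\end{proof}

\section{Subgradient Estimates and Optimality Conditions in the Pessimistic Case}\label{pes}

For the pessimistic problem we need subgradients of the two-level value functions, and hence lower-level multipliers at points close to $\ox$. We impose the following assumption.
\begin{itemize}
\item[\bf(M)] The point $\ox$ is interior to $D$, and some bounded set meets $\Lambda(x)$ for all $x$ near $\ox$.
\end{itemize}
Since $\Lambda(x)=\partial\psi(b(x))$, this holds under (H) if $b(\ox)$ is interior to $\dom\theta+\rge A$. In particular, it holds at every point if $\theta$ is finite-valued. For $y\in S(\ox)$ and a locally Lipschitzian function $G$, let $Q_G(\ox,y)$ be the set of all $x^*\in\R^n$ such that
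\begin{equation}\label{Q}
(x^*,0)\in\partial G(\ox,y)+\partial\la\xi,b\ra(\ox)\times\{A^\top\xi\}
\end{equation}
for some $v\in\Lambda(\ox)$ and some adjoint vector $\xi$ at $(Ay+b(\ox),v)$.

\begin{thm}[\bf subgradients of the two-level value functions]\label{subgrad} Under {\rm(H)} and {\rm(M)} the functions $\ph_o$ and $\ph_p$ are Lipschitz continuous around $\ox$, and
\begin{equation*}
\partial\ph_o(\ox)\subset\bigcup_{y\in S_o(\ox)}Q_F(\ox,y),\qquad\partial\ph_p(\ox)\subset-\co\bigcup_{y\in S_p(\ox)}Q_{-F}(\ox,y).
\end{equation*}
\end{thm}
\begin{proof}
The Lipschitz continuity follows from Theorem~\ref{lip}. Any $x^*\in\partial\ph_o(\ox)$ is a limit of proximal subgradients $x_k^*$ of $\ph_o$ at points $x^k\to\ox$. Pick $y^k\in S_o(x^k)$ and a bounded sequence $v^k\in\Lambda(x^k)$. Along a subsequence, $y^k\to y\in S_o(\ox)$ and $v^k\to v\in\Lambda(\ox)$. For a suitable $\rho_k>0$ the pair $(x^k,y^k)$ is a local minimizer of $F(x,y)-\la x_k^*,x\ra+\rho_k\|x-x^k\|^2$ on $\gph S$. These functions have a common Lipschitz modulus in $y$ on bounded sets. So Lemma~\ref{rule} with $\Omega=\R^n$ gives a bounded sequence $\xi^k\in\Xi(Ay^k+b(x^k),v^k)$ with
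\begin{equation*}
(x_k^*,0)\in\partial F(x^k,y^k)+\partial\la\xi^k,b\ra(x^k)\times\{A^\top\xi^k\}.
\end{equation*}
Any cluster point $\xi$ satisfies \eqref{Q} with $G=F$ and belongs to $\Xi(Ay+b(\ox),v)$, since $\Xi$ has a closed graph. Lemma~\ref{limit} now gives the first estimate. The function $-\ph_p$ is the optimistic value function for the cost $-F$. Hence the second estimate follows from the first one and the inclusion $\partial\ph_p(\ox)\subset-\co\partial(-\ph_p)(\ox)$, as in \cite{DMZ19}.
\end{proof}

\begin{thm}[\bf necessary optimality conditions for the pessimistic problem]\label{thm-pes} Let $\ox$ be a local optimal solution to $(P_p)$, and assume {\rm(H)} and {\rm(M)}. Then for $t=1,\ldots,n+1$ there are $\lambda_t\ge0$, $y_t\in S_p(\ox)$, $v_t\in\Lambda(\ox)$, $x_t^*\in\R^n$, and adjoint vectors $\xi_t$ at $(Ay_t+b(\ox),v_t)$ such that
\begin{gather*}
(x_t^*,0)\in\partial(-F)(\ox,y_t)+\partial\la\xi_t,b\ra(\ox)\times\{A^\top\xi_t\},\qquad t=1,\ldots,n+1,\\
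\sum_{t=1}^{n+1}\lambda_t=1,\qquad\sum_{t=1}^{n+1}\lambda_tx_t^*\in N_X(\ox).
\end{gather*}
\end{thm}
\begin{proof}
Since $\ph_p$ is Lipschitz continuous around $\ox$, we have $0\in\partial\ph_p(\ox)+N_X(\ox)$. It remains to apply Theorem~\ref{subgrad} and Carath\'eodory's theorem.
\end{proof}

\begin{rem}[\bf the role of the vector $d$]\label{sharp} Let $n=2$, $m=1$, $F(x,y)=y$, and
\begin{equation*}
f(x,y)=\mu_1^3(y-x_1)^4+\mu_2^3(y-x_2)^4\quad\mbox{with }\;\mu_1,\mu_2>0,\;\;\mu_1+\mu_2=1.
\end{equation*}
Then $S(x)=\{\la\mu,x\ra\}$ and $\nabla\ph_o(0)=\mu$. Here $A=(1,1)^\top$ and $b(x)=-x$, so \eqref{Q} reads $x^*=-\xi$ and $\xi_1+\xi_2=-1$. The first and second derivatives of $f$ vanish at the origin. Therefore the multiplier set in \cite[Theorem~3.2]{DMZ19}, whose calmness assumption fails, is empty. The set produced by the M-stationarity relation $\xi\in\partial^2\theta(0|0)(w)$ is empty as well. In contrast, \eqref{adj3} gives
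\begin{equation*}
Q_F(0,0)=\big\{x^*\in\R^2_+\,\big|\;x_1^*+x_2^*=1\big\}.
\end{equation*}
Every relative interior point of this segment is the true gradient for some $\mu$. So in this example no smaller closed estimate can be based on the first and second derivatives at the reference point.
\end{rem}

\section{Concluding Remarks}\label{concl}

For followers of the form \eqref{model}, conewise supermodularity is the exact property of the cost that makes the two-level value functions Lipschitzian for all matrices $A$, uniformly in $c$. It can be verified term by term through Corollary~\ref{calculus}, without knowing the solution map or the lower-level value function.

Two restrictions should be kept in mind. First, Theorems~\ref{main} and~\ref{largest} characterize costs, and a particular program whose cost lies outside $\cC$ may still have Lipschitzian value functions. Second, the leader acts only through $b$. If the leader controls $c$ or $A$, then $S$ can be discontinuous even for a linear follower.

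We leave two questions open. One is to find a version of Theorem~\ref{main} that is local around a given point of $\gph\partial\theta$. The other is to replace $\partial\theta$ by a maximal monotone operator, which would cover equilibrium constraints. The symmetry of Hessians is used in Lemma~\ref{transfer} and Proposition~\ref{matrix}, so that case requires a further idea.

\end{document}
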